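\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Proof}{{\noindent\bf\underbar{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\title{Linear identification of the relaxation kernel from boundary experiments: a lower bound and the role of the mean curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf\underline{Abstract}:}
We ask when a completely monotone relaxation kernel $N$ can be estimated by linear operations on the flux through the boundary of a smooth bounded body which is initially at rest. Boundary temperatures and weights are square integrable, one of the two is in $H^1$, and any summable family of measures may be combined. The minimax error of such estimates of $N(t_0)$, $t_0>0$, relative to $N(0)$ and over all bounded kernels in the class, is either $1$ or $0$. It is $1$, as for the estimate zero, exactly when the mean curvature is constant on the (possibly empty) intersection of the heated and the observed sets. If the whole boundary is accessible, this happens only for balls. In the other case one measure suffices for any prescribed accuracy. We also construct single measures which are exactly linear in $N$: for all times in a three-dimensional spherical shell and, for bounded kernels, on an initial time interval in a fully accessible body with a flat face.

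\section{Introduction}

In the theory of Gurtin and Pipkin~\cite{GP}, the temperature $w=w(x,t)$ of a homogeneous isotropic body $\Omega$ and the density $q$ of the heat flux satisfy
\begin{equation}\label{eq:system}
w'=N*\Delta w,\qquad q=-N*\nabla w ,
\end{equation}
where $(N*w)(t)=\int_0^tN(t-s)w(s)\dd s$. The same equation describes non-Fickian diffusion and scalar viscoelasticity. The \emph{relaxation kernel} $N$ is to be found from measures of the flux. Since $w$ depends on $N$, these measures are in general nonlinear functions of the unknown.

Pandolfi showed that the nonlinear terms of two suitable measures cancel, so that $N$ solves a linear convolution equation. He treated a bar in~\cite{P1} and, in~\cite{P2}, a body of any dimension which is heated on a set $\hat\Gamma\subseteq\partial\Omega$ and observed on a disjoint set $\tilde\Gamma$. The method was extended to weakly singular kernels in~\cite{AP} and to two kernels in~\cite{P3}. In these papers one of the measures starts from a nonzero temperature \emph{with no past history}. Avdonin, Ivanov and Wang~\cite{AIW} proved that the boundary response of a bar initially at rest determines $N$, but their formulas are nonlinear. For a rheometer, the recent paper~\cite{JKLN} recovers a Prony sum of known length from two experiments with different moments of inertia.

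Here we study whether a linear algorithm is possible when the body is acted upon only through its boundary. In the geometry of~\cite{P2} we prove that, in the sense of Section~\ref{sec:results}, it is not, however many measures are combined. So the initial temperature in~\cite{P2} cannot be dispensed with, and it cannot be replaced by a preliminary boundary heating. If the two sets may overlap, the mean curvature decides between two extremes: either no linear algorithm is better in the worst case than the estimate zero, or a single measure is linear up to an arbitrarily small relative error, uniformly over all times and all completely monotone kernels.

We use several known ideas. The reduction to the wave equation is the subordination principle of Pr\"uss~\cite[Ch.~4]{Pruss}. The mean curvature is well known to appear in the second term of heat content expansions~\cite{vdBG}, and boundary layer asymptotics are combined with Alexandrov's theorem in~\cite{MS}. In calorimetry the curvature of a spherical heater is used to separate conductivity from specific heat~\cite{JOC}. Oscillating boundary data are a classical tool in boundary determination~\cite{KV}; see also~\cite{GKLP} for the comparison of the Dirichlet-to-Neumann map with the boundary laplacian. To our knowledge, the lower bound, its converse and the two exact examples are new.

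\subsection{The assumptions}

The region $\Omega\subseteq\mathbb R^d$, $d\ge2$, is bounded and connected, and $\Gamma=\partial\Omega$ is of class $C^\infty$. The mean curvature $\kappa$ is the sum of the principal curvatures, positive for a ball. The heated set $\hat\Gamma$ and the observed set $\tilde\Gamma$ are relatively open in $\Gamma$, and
\[
\Gamma_0=\hat\Gamma\cap\tilde\Gamma .
\]
\emph{The statement ``$\kappa$ is constant on $\Gamma_0$'' includes the case $\Gamma_0=\emptyset$.}

We denote by $\K$ the class of the nonzero completely monotone functions on $(0,+\infty)$ which are integrable near $0$. It contains the positive Prony sums, the Abel kernels and the Maxwell kernels
\[
N_{a,b}(t)=ae^{-bt},\qquad a>0,\ b\ge0 .
\]
A smaller class makes a lower bound stronger, and the lower bound will use Maxwell kernels only.

\section{Notations and description of the results}\label{sec:results}

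We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, $\|\cdot\|_j$ for the norm of $H^j(\Gamma)$ and $\gamma_1$ for the exterior normal derivative. The operator $A$ is $-\Delta$ with Dirichlet conditions. We put
\[
M_N(t)=\int_0^t(t-s)N(s)\dd s,\qquad Z(t)=z(t;\sqrt A),
\]
where $z(\cdot;\lambda)$ solves $z'=-\lambda^2N*z$, $z(0)=1$. We shall see that $|z|\le1$ if $N\in\K$.

\paragraph{The measures.}
A pair $(f,m)$ of real functions in $L^2(\Gamma)$ is \emph{admissible} if $f=0$ outside $\hat\Gamma$, $m=0$ outside $\tilde\Gamma$, and at least one of the two is in $H^1(\Gamma)$. We put
\[
\|(f,m)\|=\min\{\|f\|_1\|m\|_0,\ \|f\|_0\|m\|_1\}.
\]
The harmonic extensions of $f$ and $m$ are always denoted by $u$ and $v$. Harmonic extension is bounded from $L^2(\Gamma)$ to $H^{1/2}(\Omega)$, hence compact into $L^2(\Omega)$, and $f\mapsto\gamma_1u$ is symmetric and bounded from $H^1(\Gamma)$ to $L^2(\Gamma)$ (see~\cite[Ch.~2]{LM}). So the form
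\[
D(f,m)=\int_\Gamma m\,\gamma_1u=\int_\Gamma f\,\gamma_1v
\]
extends to admissible pairs, with $|D(f,m)|\le C\|(f,m)\|$.

In an experiment the body is at rest up to $t=0$, and then the temperature $f(x)p(t)$ is imposed on $\Gamma$ (we set $p=0$ for $t<0$). The measure is the weighted entering flux $Y=\int_\Gamma m\,(N*\gamma_1w)$. For regular data $w=p'*(I-Z)u$, and Green's formula gives
\[
Y=D(f,m)\,N*p+\frac{\mathrm d}{\mathrm dt}\langle w,v\rangle .
\]
Hence
\begin{equation}\label{eq:R}
Y=p''*R_N,\qquad R_N(t)=D(f,m)M_N(t)+\langle (I-Z(t))u,v\rangle .
\end{equation}
This formula defines $Y$, as a distribution, for every admissible pair and every locally integrable $p$. The continuous function $R_N$ is the measure produced by the ramp $p(t)=t$.

\paragraph{The algorithms.}
A \emph{linear algorithm} is an expression
\begin{equation}\label{eq:L}
L(N)=c+\sum_j\int_{[0,+\infty)}R_{j,N}(t)\,\mu_j(\mathrm dt),
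\end{equation}
where $R_{j,N}$ corresponds to an admissible pair $(f_j,m_j)$, the $\mu_j$ are signed Borel measures, and
\begin{equation}\label{eq:sum}
\sum_j\|(f_j,m_j)\|\int(1+t^2)\,|\mu_j|(\mathrm dt)<+\infty .
\end{equation}
None of $c$, $f_j$, $m_j$, $\mu_j$ may depend on $N$. The sum converges because $M_N(t)\le C_N(1+t^2)$.

The use of ramps is only a normalization. By~(\ref{eq:R}), $\int Y\psi\dd t$ has the form~(\ref{eq:L}) for every locally integrable input $p$ and every $\psi\in C^2_c(\mathbb R)$. So have the point values of $Y$ when $p''$ is a Radon measure. Smooth data $f(x,t)$ and weights $m(x,t)$ with compact support in time are included too, by Fourier expansion in $t$.

\paragraph{The results.}
The first one is the lower bound.

\begin{Theorem}\label{th:lower}
Let $\kappa$ be constant on $\Gamma_0$ and let $L$ be a linear algorithm.
\begin{enumerate}
\item[(i)] Let $I\subseteq(0,+\infty)$ be a nonempty open interval. If $L(N_{a,b})=O(a)$ as $a\to0^+$ for each $b\in I$, then $L(aN)=o(a)$ for every $N\in\K$. Consequently every $L$ satisfies
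\[
\sup_{0<a<a_0,\ b\in I}\frac{|L(N_{a,b})-N_{a,b}(t_0)|}{N_{a,b}(t_0)}\ge1
\]
for all $a_0,t_0>0$. The same holds with $M_{N_{a,b}}(t_0)$ in place of $N_{a,b}(t_0)$.
\item[(ii)] Let all the $\mu_j$ be supported in $[0,T]$, let $\nu\neq0$ be a finite signed measure on $(0,T]$ and let $N_0\in\K\cap C^2([0,+\infty))$. Every neighbourhood of $N_0$ in $C^2([0,T])$ contains a kernel $N\in\K$ such that
\[
N(0)=N_0(0),\qquad L(N)\ne\int N\dd\nu .
\]
\end{enumerate}
\end{Theorem}

Statement (i) involves small kernels. Statement (ii) shows that an exact linear algorithm is impossible even near a given kernel, and even if the speed $\sqrt{N(0)}$ is known. In particular, in such a neighbourhood finitely many measures cannot satisfy an equation of the type found in~\cite{P2},
\begin{equation}\label{eq:type}
H*N=\sum_jK_j*Y_j\quad\hbox{on }(0,T),
\end{equation}
with fixed finite Borel measures $K_j$ and a fixed nonzero $H\in L^1(0,T)$. To see this, integrate~(\ref{eq:type}) against $\psi\in C_c^\infty(0,T)$ with $\int H\psi\neq0$.

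The hypothesis on $\kappa$ cannot be weakened.

\begin{Theorem}\label{th:upper}
Let $\kappa$ be nonconstant on $\Gamma_0$. For every $\varepsilon>0$ there exist $f,m\in C_c^\infty(\Gamma_0)$ such that
\begin{equation}\label{eq:upper}
|R_N(t)-M_N(t)|\le\varepsilon M_N(t)\qquad\hbox{for all }t\ge0\hbox{ and all }N\in\K .
\end{equation}
Hence $|Y-N*p|\le\varepsilon\,N*p$ for every input $p$ which is convex on $\mathbb R$.
\end{Theorem}

\begin{Corollary}\label{cor}
For every $t_0>0$, with the infimum taken over linear algorithms,
\[
\inf_L\ \sup_{N\in\K,\ N(0)<+\infty}\frac{|L(N)-N(t_0)|}{N(0)}=
\begin{cases}1&\hbox{if $\kappa$ is constant on $\Gamma_0$,}\\ 0&\hbox{otherwise.}\end{cases}
\]
If $\hat\Gamma=\tilde\Gamma=\Gamma$, the value is $1$ if and only if $\Omega$ is a ball.
\end{Corollary}

In two cases we can remove the error altogether.

\begin{Theorem}\label{th:exact}
\begin{enumerate}
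\item[(i)] Let $\Omega=\{r_1<|x|<r_2\}\subseteq\mathbb R^3$ and $\hat\Gamma=\tilde\Gamma=\Gamma$. Impose the temperature $p(t)/r_i$ on the sphere $|x|=r_i$, and let $Q_i$ be the total flux which enters through this sphere. For every $N\in\K$ and for all times,
\[
\frac{Q_1}{r_1}-\frac{Q_2}{r_2}=4\pi\left(\frac1{r_1}+\frac1{r_2}\right)N*p .
\]
\item[(ii)] Let $\Gamma_0$ contain a nonempty open piece of a hyperplane and a point where $\kappa\ne0$. There exist $\ell>0$, a bounded $f$ and a Lipschitz $m$, both supported in $\Gamma_0$, such that $Y=N*p$ on $(0,\ell/\sqrt{N(0)})$ for every bounded $N\in\K$ and every $p$.
\end{enumerate}
\end{Theorem}

Thus, when $\Gamma_0$ contains a flat piece, nonconstant mean curvature is necessary and sufficient for exact linear identification on an initial interval. We do not know whether the flat piece is needed. We also note that the data in Theorem~\ref{th:upper} oscillate rapidly and that we do not estimate their norms, so that theorem makes no claim about noise.

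\section{Justification of the results}

\paragraph{Reduction to the wave equation.}
We need subordination in the following form.

\begin{Lemma}\label{lem:sub}
For $N\in\K$ and $t\ge0$ there is a probability $P_t$ on $[0,+\infty)$ such that
\[
z(t;\lambda)=\int\cos(\lambda\tau)\,P_t(\mathrm d\tau)\quad(\lambda\in\mathbb R),\qquad\int\tau^2P_t(\mathrm d\tau)=2M_N(t).
\]
If $N$ is bounded, $P_t$ is supported in $[0,t\sqrt{N(0)}]$. If $N(t)=e^{-bt}$, then
\begin{equation}\label{eq:first}
\int\tau\,P_t(\mathrm d\tau)=\frac2\pi\int_0^t\sqrt{\frac{t-\sigma}{\sigma}}\;e^{-b\sigma}\dd\sigma .
\end{equation}
\end{Lemma}

\Proof The Laplace transform $\hat N$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function, and so is the geometric mean of two complete Bernstein functions~\cite[Ch.~7]{SSV}. Hence $k(s)=(s/\hat N(s))^{1/2}$ is a Bernstein function, with $k(0^+)=0$ and $k(+\infty)=+\infty$. So there is a strictly increasing subordinator $S_\tau$ with $\mathbb E\,e^{-sS_\tau}=e^{-\tau k(s)}$ (see~\cite[Ch.~5]{SSV}).

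Let $P_t$ be the law of $\inf\{\tau:S_\tau>t\}$, which is continuous and nondecreasing in $t$. We have $P_t([\tau,+\infty))=\mathbb P(S_\tau\le t)$, and the Laplace transform in $t$ of this function is $e^{-\tau k(s)}/s$. Thus, for $\phi$ bounded or nonnegative,
\[
\int_0^{+\infty}e^{-st}\int\phi\dd P_t\dd t=\frac{k(s)}s\int_0^{+\infty}e^{-\tau k(s)}\phi(\tau)\dd\tau .
\]
For $\phi=\cos\lambda\tau$ the right side is $1/(s+\lambda^2\hat N(s))$, the transform of $z$. For $\phi=\tau$ and $N=e^{-bt}$ it is $s^{-3/2}(s+b)^{-1/2}$, which gives~(\ref{eq:first}). Finally, the characteristic function
\begin{equation}\label{eq:Picard}
z(t;\lambda)=\sum_{n\ge0}(-\lambda^2)^n\,[(1*N)^{*n}*1](t)
\end{equation}
is entire in $\lambda$, so that $\int\tau^{2n}\dd P_t=(2n)!\,[(1*N)^{*n}*1](t)$. For $n=1$ this is $2M_N(t)$. For bounded $N$ it is at most $N(0)^nt^{2n}$, and the statement on the support follows.\fine

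For an admissible pair we put
\[
W(\tau)=u-\cos(\tau\sqrt A)u,\qquad h(\tau)=\frac{\tau^2}2D(f,m)+\langle W(\tau),v\rangle .
\]
So $h$ is the function $R_N$ of the wave equation, $N\equiv1$. Multiplying $N$ by $a$ amounts to multiplying $\lambda$ by $\sqrt a$. Therefore Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:sub}
R_{aN}(t)=\int h(\sqrt a\,\tau)\,P_t(\mathrm d\tau),\qquad a>0 .
\end{equation}
We define symmetric bilinear forms $B_\tau$, $0\le\tau\le+\infty$, by
\begin{gather}
h(\tau)=\tau\int_\Gamma fm+\frac{\tau^2}2B_\tau(f,m)\qquad(0<\tau<+\infty),\label{eq:B}\\
B_0(f,m)=-\frac12\int_\Gamma\kappa fm,\qquad B_{+\infty}(f,m)=D(f,m).\nonumber
\end{gather}
Directly from the definition,
\begin{equation}\label{eq:large}
|B_\tau(f,m)-D(f,m)|\le\frac4{\tau^2}\|u\|\,\|v\|+\frac2\tau\left|\int_\Gamma fm\right| .
\end{equation}
The next two lemmas are proved in the Appendix. The sets $\hat\Gamma$ and $\tilde\Gamma$ play no role in them.

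\begin{Lemma}\label{lem:B}
Let $f\in H^1(\Gamma)$ and $m\in L^2(\Gamma)$. The function $\tau\mapsto B_\tau(f,m)$ is continuous on $[0,+\infty]$, and $|B_\tau(f,m)|\le C\|f\|_1\|m\|_0$ with $C=C(\Omega)$. If $f$ is smooth and $m_n\to0$ weakly in $L^2(\Gamma)$, then $\sup_\tau|B_\tau(f,m_n)|\to0$.
\end{Lemma}

\begin{Lemma}\label{lem:osc}
Let $\varphi$ be smooth on an open set $U\subseteq\Gamma$, with $|\nabla_\Gamma\varphi|=1$. Fix $\alpha,\beta\in C_c^\infty(U)$ and let $f=\alpha\cos\omega\varphi$, $m=\beta\cos\omega\varphi$. As $\omega\to+\infty$,
\[
\|u\|+\|v\|=O(\omega^{-1/2}),\qquad D(f,m)=\frac\omega2\int_\Gamma\alpha\beta+O(1).
\]
If $\int_\Gamma\alpha\beta=0$, then $\sup_\tau|B_\tau(f,m)|=O(1)$.
\end{Lemma}

The last estimate gains a factor $\omega$ over Lemma~\ref{lem:B}, uniformly in $\tau$. Theorem~\ref{th:upper} depends on this gain.

\paragraph{The lower bound: proof of Theorem~\ref{th:lower}(i).}
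Let $\kappa=\kappa_0$ on $\Gamma_0$, and put
\[
c_j=\int_\Gamma f_jm_j,\qquad\mu=\sum_jc_j\mu_j .
\]
By~(\ref{eq:sum}), $\int(1+t^2)\dd|\mu|<+\infty$. The product $f_jm_j$ vanishes outside $\Gamma_0$, so that $B_0(f_j,m_j)=-\kappa_0c_j/2$. We insert~(\ref{eq:sub}) and~(\ref{eq:B}) in~(\ref{eq:L}). Lemma~\ref{lem:B} and~(\ref{eq:sum}) allow the use of dominated convergence in $(j,t,\tau)$, and for each $N\in\K$ we get
\begin{equation}\label{eq:exp}
L(aN)=c+\sqrt a\int\!\!\int\tau\,P_t(\mathrm d\tau)\,\mu(\mathrm dt)-\frac{\kappa_0}2\,a\int M_N\dd\mu+o(a).
\end{equation}
Because the curvature is constant, \emph{the same} $\mu$ appears in both integrals.

Let $L(N_{a,b})=O(a)$ for each $b\in I$. Then $c=0$, and the coefficient of $\sqrt a$ vanishes for $N=e^{-bt}$. By~(\ref{eq:first}),
\[
\int_0^{+\infty}e^{-b\sigma}\frac{\Psi(\sigma)}{\sqrt\sigma}\dd\sigma=0\quad(b\in I),\qquad\Psi(\sigma)=\int(t-\sigma)_+^{1/2}\mu(\mathrm dt).
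\]
The function $\Psi$ is bounded and continuous. The Laplace transform is analytic and injective, so $\Psi=0$. By Fubini's theorem,
\[
\int(t-\sigma)_+\,\mu(\mathrm dt)=\frac2\pi\int_\sigma^{+\infty}\frac{\Psi(r)}{\sqrt{r-\sigma}}\dd r=0\qquad(\sigma>0).
\]
Two derivatives in $\sigma$ show that $\mu=0$ on $(0,+\infty)$. Since $M_N(0)=0$ and $P_0=\delta_0$, both integrals in~(\ref{eq:exp}) vanish for every $N\in\K$. Thus $L(aN)=o(a)$.

If the supremum in the statement is finite, then $L(N_{a,b})=O(a)$ for $b\in I$. Hence $L(N_{a,b})=o(a)$ and the quotient tends to $1$ as $a\to0^+$. The same argument applies to $M_{N_{a,b}}(t_0)$.\fine

\paragraph{The local statement: proof of Theorem~\ref{th:lower}(ii).}
Put $n_0=N_0(0)$ and suppose that $L(N)=\int N\dd\nu$ for all $N\in\K$ near $N_0$ with $N(0)=n_0$. Take any $N_1\in\K\cap C^2([0,+\infty))$ with $N_1(0)=n_0$, and let $N_\theta=N_0+\theta(N_1-N_0)$, $\theta\in\mathbb C$.

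We claim that $L(N_\theta)$, defined by~(\ref{eq:R}) and~(\ref{eq:L}), is entire in $\theta$. Each $z(t;\lambda)$ is entire in $\theta$ by~(\ref{eq:Picard}). So it is enough to bound $z$ uniformly for $\lambda>0$, $t\le T$ and $\theta$ in a compact set. We have $z''=-n_0\lambda^2(z+K*z)$ with $K=N_\theta'/n_0$. The solution $r$ of $r+K+r*K=0$ is bounded in $C^1([0,T])$, locally uniformly in $\theta$. Since $z'(0)=0$,
\[
z''+n_0\lambda^2z=-r*z''=-r(0)z'-r'*z' .
\]
Hence $E=(|z'|^2+n_0\lambda^2|z|^2)^{1/2}$ satisfies $E(t)\le\lambda\sqrt{n_0}+C\int_0^tE$, with $C$ independent of $\lambda$. Gronwall's inequality gives $|z|\le e^{CT}$, and the claim follows.

The equality $L(N_\theta)=\int N_\theta\dd\nu$ holds for small $\theta>0$, hence for $\theta=1$. We choose
\[
N_1(t)=ae^{-bt}+(n_0-a)e^{-nt},\qquad0<a<n_0,\quad b>0,
\]
and let $n\to+\infty$. These kernels tend to $N_{a,b}$ boundedly and pointwise on $(0,T]$. The corresponding functions $z(t;\lambda)$ converge, by~(\ref{eq:Picard}), and they are bounded by $1$. Dominated convergence gives $L(N_{a,b})=a\int e^{-bt}\nu(\mathrm dt)$. By statement (i), this integral is zero for every $b>0$. So $\nu=0$, a contradiction.\fine

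\paragraph{One measure: proof of Theorem~\ref{th:upper}.}
It is enough to find $f,m\in C_c^\infty(\Gamma_0)$ such that
\begin{equation}\label{eq:goal}
\int_\Gamma fm=0,\qquad\sup_\tau|B_\tau(f,m)-1|\le\varepsilon .
\end{equation}
Indeed, then $|h(\tau)-\tau^2/2|\le\varepsilon\tau^2/2$, and integration against $P_t$ gives~(\ref{eq:upper}). The statement on convex inputs follows by convolution with $p''\ge0$.

\emph{Step 1: pointwise approximation.} Take two points of $\Gamma_0$ where $\kappa$ has different values. Let $U\subseteq\Gamma_0$ be the union of two disjoint neighbourhoods of these points, so small that each carries a smooth $\varphi$ with $|\nabla_\Gamma\varphi|=1$ (the geodesic distance from a nearby point will do). Let $\alpha\in C_c^\infty(U)$ be equal to $1$ near both points. The functions $\alpha$ and $\kappa\alpha$ are linearly independent, so there is $\beta\in C_c^\infty(U)$ with
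\[
\int_\Gamma\alpha\beta=0,\qquad\int_\Gamma\kappa\alpha\beta=-4 .
\]
For large $\omega$ we put
\[
f_\omega=\alpha\cos\omega\varphi,\qquad m_\omega=\beta\cos\omega\varphi+c_\omega f_\omega,
\]
where $c_\omega$ is chosen so that $D(f_\omega,m_\omega)=1$. Lemma~\ref{lem:osc} shows that this is possible and that $c_\omega=O(1/\omega)$. Both $f_\omega$ and $m_\omega$ tend weakly to zero in $L^2(\Gamma)$, and $\int_\Gamma f_\omega m_\omega\to0$.

The functions $g_\omega(\tau)=B_\tau(f_\omega,m_\omega)$ are uniformly bounded. For the first term of $m_\omega$ this is Lemma~\ref{lem:osc}. For the second it is Lemma~\ref{lem:B}, since $\|f_\omega\|_1=O(\omega)$. By~(\ref{eq:large}), $g_\omega(\tau)\to1$ for each $\tau\in(0,+\infty]$. At the remaining point,
\[
g_\omega(0)\to-\frac14\int_\Gamma\kappa\alpha\beta=1 .
\]
A bounded sequence of continuous functions on a compact space which converges pointwise to a continuous function converges weakly. Thus $g_\omega\to1$ weakly in $C([0,+\infty])$ along every sequence $\omega\to+\infty$.

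\emph{Step 2: superposition.} Fix a small $\eta>0$. The constants below do not depend on $\eta$. Put $f_0=\alpha$. Using the last statement of Lemma~\ref{lem:B} and the symmetry of $B_\tau$, we choose inductively $\omega_j\to+\infty$ such that $f_j=f_{\omega_j}$ and $m_j=m_{\omega_j}$ satisfy $|\int_\Gamma f_jm_j|\le\eta$ and
\[
\sup_\tau|B_\tau(f_i,m_j)|+\left|\int_\Gamma f_im_j\right|+\left|\int_\Gamma f_if_j\right|\le\eta\,2^{-i-j}
\]
for $i\ge0$, $j\ge1$, $i\ne j$. By Mazur's lemma there is a finite convex combination with $\sup_\tau|\sum_{j\geq1}\theta_jg_{\omega_j}(\tau)-1|\le\eta$. Let
\[
f=\alpha+\sum_{j\ge1}\sqrt{\theta_j}\,f_j,\qquad\tilde m=\sum_{j\ge1}\sqrt{\theta_j}\,m_j .
\]
Expanding the products we find
\begin{gather*}
\sup_\tau|B_\tau(f,\tilde m)-1|\le3\eta,\qquad\left|\int_\Gamma f\tilde m\right|\le3\eta,\\
\|f\|_0\le C,\qquad\int_\Gamma f\alpha\ge\|\alpha\|_0^2-\eta .
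\end{gather*}
So there is $c=O(\eta)$ such that $m=\tilde m-c\alpha$ is orthogonal to $f$. By Lemma~\ref{lem:B}, $|B_\tau(f,c\alpha)|\le C|c|\,\|f\|_0\|\alpha\|_1\le C\eta$. For $\eta$ small we get~(\ref{eq:goal}).\fine

\paragraph{Proof of Corollary~\ref{cor}.}
The algorithm $L=0$ has error $1$. Let $\kappa$ be constant on $\Gamma_0$ and let $L$ have finite error. Then $L(N_{a,b})=O(a)$. By Theorem~\ref{th:lower}(i), the quotient tends to $1$ along the constant kernels $N\equiv a\to0$.

Let $\kappa$ be nonconstant on $\Gamma_0$. We use Theorem~\ref{th:upper} with $\varepsilon=\delta^4$, $0<\delta\le1/2$, and put
\[
L(N)=\frac{R_N(t_0+\delta t_0)-2R_N(t_0)+R_N(t_0-\delta t_0)}{\delta^2t_0^2}.
\]
Since $M_N(t)\le N(0)t^2/2$, replacing $R_N$ by $M_N$ changes this number by at most $3\delta^2N(0)$. Bernstein's representation of $N$ gives $0\le N''(t)\le N(0)/t^2$. So the second difference quotient of $M_N$ differs from $M_N''(t_0)=N(t_0)$ by at most $\delta^2N(0)/3$. Hence $|L(N)-N(t_0)|\le4\delta^2N(0)$. Note that the same measure serves for every $t_0$.

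By Alexandrov's theorem~\cite{Alex}, a compact connected embedded hypersurface of constant mean curvature is a sphere. On a spherical cavity $\kappa<0$, while on an outer sphere $\kappa>0$. So $\kappa$ is constant on $\Gamma$ exactly when $\Omega$ is a ball.\fine

\paragraph{The shell: proof of Theorem~\ref{th:exact}(i).}
The weight is $1/r_1$ on the inner sphere and $-1/r_2$ on the outer one. With $r=|x|$,
\[
u=\frac1r,\qquad v=\frac{r_1+r_2-2r}{(r_2-r_1)\,r},\qquad D(f,m)=4\pi\left(\frac1{r_1}+\frac1{r_2}\right).
\]
The map $\psi\mapsto\sqrt{4\pi}\,r\psi$ is an isometry from the radial functions onto $L^2(r_1,r_2)$. It transforms $A$ into $-\mathrm d^2/\mathrm dr^2$ with Dirichlet conditions, which commutes with the reflection about the midpoint. The function $ru$ is even and $rv$ is odd with respect to this point. So $\langle(I-Z(t))u,v\rangle=0$ in~(\ref{eq:R}).\fine

This proof uses only the boundedness of $Z(t)$. So it applies also to the kernels of~\cite{P2}, which are of class $C^2$ with $N(0)>0$.

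\paragraph{The flat face: proof of Theorem~\ref{th:exact}(ii).}
By~(\ref{eq:sub}) and the support property in Lemma~\ref{lem:sub}, we need a pair for which $h(\tau)=\tau^2/2$ on $[0,\ell]$.

Fix $x_0$ in the flat piece. As $\kappa$ is nonconstant on $\Gamma_0\setminus\{x_0\}$, there are $f_1,m_1\in C_c^\infty(\Gamma_0\setminus\{x_0\})$ with $\int_\Gamma f_1m_1=0$ and $B_0(f_1,m_1)=1$. The corresponding function $h_1$ is smooth on an interval $[0,\tau_0]$ (see the end of the Appendix). By Lemma~\ref{lem:B}, $h_1(0)=h_1'(0)=0$ and $h_1''(0)=1$. We correct the defect $r=1-h_1''$ with data supported near $x_0$.

Choose $\ell\le\tau_0/2$ so small that the ball of centre $x_0$ and radius $10\ell$ misses the supports of $f_1$ and $m_1$, and meets $\Omega$ in a half ball whose flat side lies in $\Gamma_0$. Let $(y,y')\in\mathbb R\times\mathbb R^{d-2}$ be cartesian coordinates on this side, centred at $x_0$. Let $f_2$ be the characteristic function of $\{y<0,\ |(y,y')|<5\ell\}$, and let
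\[
m_2=y_+\,\psi(y)\chi(y').
\]
Here $\psi\in C^\infty([0,+\infty))$ vanishes for $y\ge2\ell$, and $\chi\in C_c^\infty(\{|y'|<\ell\})$ has integral $1$ (omit $\chi$ if $d=2$).

Waves travel with speed $1$. So the function $h$ of the pair $(f_1+f_2,m_1+m_2)$ equals $h_1+h_2$ on $[0,\ell]$, where $h_2$ is computed in the half plane with the datum $\mathbf 1_{\{y<0\}}$ and the weight $y_+\psi(y)$. The Laplace transform of $h_2$ is
\[
\hat h_2(k)=k^{-3}\int_0^{+\infty}y\psi(y)\left[\sqrt{k^2-\partial_y^2}\;\mathbf 1_{\{y<0\}}\right](y)\dd y .
\]
(One first takes weights which vanish near $y=0$, and then passes to the limit in $H^1$.) For $y>0$, moving the Fourier integral to the branch cut shows that the bracket equals
\[
-\frac1\pi\int_k^{+\infty}e^{-y\xi}\frac{\sqrt{\xi^2-k^2}}\xi\dd\xi=-\frac k{\pi y}\int_y^{+\infty}e^{-k\tau}\frac{\sqrt{\tau^2-y^2}}\tau\dd\tau .
\]
Therefore $h_2(0)=h_2'(0)=0$ and
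\[
h_2''(\tau)=-\frac1{\pi\tau}\int_0^\tau\psi(y)\sqrt{\tau^2-y^2}\dd y .
\]
The condition $h_2''=r$ is then equivalent to the Abel equation
\[
\int_0^\tau\frac{\psi(y)}{\sqrt{\tau^2-y^2}}\dd y=G(\tau),\qquad G(\tau)=-\pi\,\frac{(\tau r(\tau))'}\tau .
\]
The function $G$ is smooth on $[0,\tau_0]$ because $r(0)=0$. So the solution
\[
\psi(y)=\frac2\pi\,\frac{\mathrm d}{\mathrm dy}\left[y\int_0^1\frac{s\,G(ys)}{\sqrt{1-s^2}}\dd s\right]
\]
is smooth on $[0,2\ell]$. We cut it off between $\ell$ and $2\ell$, and obtain $h_1+h_2=\tau^2/2$ on $[0,\ell]$.\fine

\subparagraph{On the preparation of the initial temperature.}
Let $Y_1=R_N'$ be the measure produced by a unit step. Consider the solution of~(\ref{eq:system}) with $w(0)=u$, zero boundary temperature and no history. It produces the measure
\begin{equation}\label{eq:ideal}
\frac{\mathrm d}{\mathrm dt}\langle Z(t)u,v\rangle=D(f,m)\int_0^tN(s)\dd s-Y_1(t).
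\end{equation}
Up to notation, this is the identity on which~\cite{P2} is based. That paper proposes to obtain the temperature $u$ by applying $f$ for a long time $S$ and then removing it. But this is the boundary experiment with $p=\mathbf 1_{(0,S)}$, to which Theorem~\ref{th:lower} applies.

The reason is that the flux remembers the heating. At time $t$ after the removal the measure is $Y_1(t+S)-Y_1(t)$. If $N$ is integrable and the system is stable, (\ref{eq:R}) shows that as $S\to+\infty$ this tends, in the sense of distributions, to
\[
D(f,m)\int_0^{+\infty}N(s)\dd s-Y_1(t).
\]
In the limit the second measure adds to the first only the number $\int_0^{+\infty}N$. So~(\ref{eq:ideal}) is correct, but its use requires that the initial temperature be produced in some other way.

\subparagraph{On the scope of the lower bound.}
The proof of Theorem~\ref{th:lower} also covers the bar, where $\Gamma$ consists of two points and $\kappa=0$.

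If $\hat\Gamma$ and $\tilde\Gamma$ have disjoint closures, as in~\cite{P2}, the $H^1$ condition can be dropped and $\|(f,m)\|$ replaced by $\|f\|_0\|m\|_0$. Indeed, the kernel of $D$ is smooth off the diagonal, and $h(\tau)=0$ for $\tau$ less than the distance between the sets. So $B_\tau$ vanishes near $\tau=0$ and is bounded by~(\ref{eq:large}).

Condition~(\ref{eq:sum}), on the other hand, cannot simply be omitted. If $\Gamma_0\neq\emptyset$, take $f=m=\alpha\cos\omega\varphi\not\equiv0$ with support in $\Gamma_0$. Lemma~\ref{lem:osc} gives $R_N(t)/D(f,f)\to M_N(t)$ as $\omega\to+\infty$, for each fixed $N$ and in every body. Theorem~\ref{th:lower} does not exclude such limit procedures. It shows that, when $\kappa$ is constant on $\Gamma_0$, their relative error cannot tend to zero uniformly in $N$.

\section{Appendix: the forms $B_\tau$}

Let $\rho$ be the distance from $\Gamma$, and $\Omega_\tau=\{x\in\Omega:\rho<\tau\}$. Fix $\tau_0\le1$ so small that $(x,\rho)\in\Gamma\times[0,3\tau_0]$ are smooth normal coordinates. The volume element is $J\dd\sigma\dd\rho$, with $J=1-\kappa\rho+O(\rho^2)$, and
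\[
\Delta=\partial_\rho^2+\frac{J_\rho}J\,\partial_\rho+\Delta_\rho .
\]
Here $\Delta_\rho$ is the laplacian of the parallel surface, and $\Delta_0=\Delta_\Gamma$. The standard bound $C\rho(x)|x-y|^{-d}$ for the Poisson kernel and Schur's test give
\begin{equation}\label{eq:hardy}
\sup_{\rho\le3\tau_0}\|v(\cdot,\rho)\|_0\le C\|m\|_0,\qquad\|v\|_{L^2(\Omega_\tau)}\le C\tau^{1/2}\|m\|_0\quad(\tau\le3\tau_0).
\end{equation}

The function $W$ solves the wave equation with zero initial data and boundary value $f$. Let $\tau\le\tau_0$. By finite speed of propagation, $W(\tau)$ vanishes outside $\Omega_\tau$, and in $\Omega_\tau$ it depends only on the values of $u$ in $\Omega_{2\tau}$. Hence
\begin{equation}\label{eq:W}
\|W(\tau)\|\le2\|u\|_{L^2(\Omega_{2\tau})},\qquad|\langle W(\tau),v\rangle|\le C\tau\|f\|_0\|m\|_0 .
\end{equation}

\paragraph{A comparison function.}
For $\omega\ge0$ let $\zeta(\rho,\tau)$ solve
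\[
\zeta_{\tau\tau}=\zeta_{\rho\rho}-\omega^2\zeta\quad(\rho>0),\qquad\zeta(0,\tau)=1,
\]
with zero initial data. It vanishes for $\rho>\tau$. If $\omega=0$, then $\zeta=\mathbf 1_{\{\rho<\tau\}}$. If $\omega>0$, the argument for~(\ref{eq:W}), with the stationary solution $e^{-\omega\rho}$ in place of $u$, gives
\begin{equation}\label{eq:zeta}
\|\zeta(\cdot,\tau)\|_{L^2(0,+\infty)}\le2\|e^{-\omega\rho}\|_{L^2(0,2\tau)}\le C\min\{\tau,1/\omega\}^{1/2}.
\end{equation}
For smooth $f$ and $\tau\le\tau_0$ we put $\tilde W=J^{-1/2}f\zeta$. The factor $J^{-1/2}$ cancels the terms which contain $\zeta_\rho$, and so
\[
(\partial_\tau^2-\Delta)(W-\tilde W)=\zeta F,\qquad F=(\Delta+\omega^2)(J^{-1/2}f).
\]
The difference $W-\tilde W$ has zero initial and boundary data. Duhamel's formula, whose propagator is $A^{-1/2}\sin((\tau-s)\sqrt A)$, gives
\begin{equation}\label{eq:duh}
\|W(\tau)-\tilde W(\tau)\|\le C\int_0^\tau\min\left\{\tau\|\zeta(\cdot,s)F\|,\ \|\zeta(\cdot,s)F\|_{H^{-1}(\Omega)}\right\}\dd s .
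\end{equation}
The jump on $\rho=\tau$ is harmless: after convolution in time with a test function supported in $\tau>0$, both $W$ and $\tilde W$ are classical solutions.

\paragraph{Proof of Lemma~\ref{lem:B}.}
Let first $f$ and $m$ be smooth, $\tau\le\tau_0$ and $\omega=0$. By~(\ref{eq:duh}), $\|W-\tilde W\|\le C\tau^{5/2}\|f\|_2$. Both functions vanish outside $\Omega_\tau$, so~(\ref{eq:hardy}) gives
\[
\langle W(\tau),v\rangle=\int_0^\tau\phi(\rho)\dd\rho+O(\tau^3\|f\|_2\|m\|_0),\qquad\phi(\rho)=\int_\Gamma f\,J^{1/2}v\dd\sigma .
\]
We have $\phi(0)=\int_\Gamma fm$ and $\phi'(0)=-D(f,m)+B_0(f,m)$. Since $v$ is harmonic,
\[
\partial_\rho^2(J^{1/2}v)=-J^{1/2}\Delta_\rho v+(J^{1/2})_{\rho\rho}\,v .
\]
We move $\Delta_\rho$ onto the other factors and get $|\phi''|\le C\|f\|_2\|m\|_0$. Taylor's formula now yields
\begin{equation}\label{eq:small}
|B_\tau(f,m)-B_0(f,m)|\le C\tau\|f\|_2\|m\|_0,\qquad\tau\le\tau_0 .
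\end{equation}
By density this holds for $f\in H^2(\Gamma)$ and $m\in L^2(\Gamma)$.

For $f\in H^1(\Gamma)$ write $f=f^\flat+f^\sharp$, where $f^\flat$ is the projection on the eigenspaces of $-\Delta_\Gamma$ with eigenvalue at most $\tau^{-2}$. Then
\[
\tau\|f^\flat\|_2+\|f^\sharp\|_1+\tau^{-1}\|f^\sharp\|_0\le C\|f\|_1 .
\]
We apply~(\ref{eq:small}) to $f^\flat$. For $f^\sharp$ we use~(\ref{eq:W}), which gives
\[
|B_\tau(f^\sharp,m)|\le|D(f^\sharp,m)|+C\tau^{-1}\|f^\sharp\|_0\|m\|_0 .
\]
Thus $|B_\tau(f,m)|\le C\|f\|_1\|m\|_0$ for $\tau\le\tau_0$. For $\tau\ge\tau_0$ this bound follows from~(\ref{eq:large}).

Continuity on $(0,+\infty)$ is clear, and at $+\infty$ it follows from~(\ref{eq:large}). At $0$ it follows from~(\ref{eq:small}), the uniform bound and the density of $H^2(\Gamma)$ in $H^1(\Gamma)$.

Finally, let $f$ be smooth and $m_n\to0$ weakly. Then $B_0(f,m_n)$, $D(f,m_n)$, $\int_\Gamma fm_n$ and $\|v_n\|$ tend to zero. We use~(\ref{eq:small}) for $\tau\le\tau_1$ and~(\ref{eq:large}) for $\tau\ge\tau_1$. This gives $\limsup_n\sup_\tau|B_\tau(f,m_n)|\le C\tau_1$, and $\tau_1\in(0,\tau_0)$ is arbitrary.\fine

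\paragraph{Proof of Lemma~\ref{lem:osc}.}
The constants may depend on $\alpha$, $\beta$, $\varphi$, but not on $\tau$ or on $\omega\ge1$. For a fixed $\psi\in C_c^\infty(U)$ we have $\|\psi e^{i\omega\varphi}\|_j\le C\omega^j$ for $j=-1,0,1,2$; the case $j=-1$ follows by one integration by parts. Since $|\nabla_\Gamma\varphi|=1$, the terms of order $\omega^2$ cancel in $(\Delta_\Gamma+\omega^2)f$. Therefore
\begin{equation}\label{eq:quasi}
\|(\Delta_\Gamma+\omega^2)f\|_0\le C\omega,\qquad\|(\Delta_\Gamma+\omega^2)f\|_{-1}\le C,
\end{equation}
and the same holds for $m$. Integration by parts also gives
\begin{equation}\label{eq:fm}
\int_\Gamma fm=\frac12\int_\Gamma\alpha\beta+O(1/\omega).
\end{equation}

\emph{Step 1: the harmonic extension.} Let $\chi(\rho)$ be smooth, equal to $1$ for $\rho\le\tau_0$ and to $0$ for $\rho\ge2\tau_0$. The function $V=v-\chi e^{-\omega\rho}m$ vanishes on $\Gamma$. Its laplacian is supported in $\rho\le2\tau_0$ and, by~(\ref{eq:quasi}),
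\[
\|\Delta V(\cdot,\rho)\|_0\le C\omega(1+\omega\rho)e^{-\omega\rho}.
\]
So $\|\Delta V\|\le C\omega^{1/2}$ and $\|\rho\Delta V\|\le C\omega^{-1/2}$. Elliptic regularity gives $\|V\|_{H^2(\Omega)}\le C\omega^{1/2}$. From $\|\nabla V\|^2\le\|V/\rho\|\,\|\rho\Delta V\|$ and Hardy's inequality we get $\|V\|_{H^1(\Omega)}\le C\omega^{-1/2}$. The trace inequality now yields
\[
\sup_{\rho\le\tau_0}\|\partial_\rho V(\cdot,\rho)\|_0^2\le C\|V\|_{H^1(\Omega)}\|V\|_{H^2(\Omega)}\le C .
\]
Consequently, for $\rho\le\tau_0$,
\begin{equation}\label{eq:ell}
\|v\|\le C\omega^{-1/2},\quad\|\gamma_1v-\omega m\|_0\le C,\quad\|v(\cdot,\rho)-e^{-\omega\rho}m\|_0\le C\rho .
\end{equation}
The same estimates hold for $u$. In particular $D(f,m)=\omega\int_\Gamma fm+O(1)$. Together with~(\ref{eq:fm}), this proves the first two statements.

\emph{Step 2: the wave.} By Step~1 and~(\ref{eq:large}), the last statement holds for $\tau\ge\tau_0$. Let $0<\tau\le\tau_0$ and put $\delta=\min\{\tau,1/\omega\}$. We can write
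\[
F=J^{-1/2}(\Delta_\Gamma+\omega^2)f+\rho\,\mathcal P(\rho)f+c(x,\rho)f,
\]
where $\mathcal P(\rho)$ is a smooth family of second order differential operators on $\Gamma$ and $c$ is smooth. Neither depends on $\omega$. By~(\ref{eq:quasi}), for $\rho\le\tau$,
\[
\|F(\cdot,\rho)\|_0\le C\omega(1+\omega\tau),\qquad\|F(\cdot,\rho)\|_{-1}\le C(1+\omega\tau).
\]
For functions supported in $\Omega_{\tau_0}$, the norm of $H^{-1}(\Omega)$ is dominated by that of $L^2(0,\tau_0;H^{-1}(\Gamma))$. We use~(\ref{eq:zeta}) and~(\ref{eq:duh}), together with $\min\{\omega\tau,1\}=\omega\delta$ and $(1+\omega\tau)\delta\le2\tau$:
\[
\|W(\tau)-\tilde W(\tau)\|\le C\tau\,\delta^{1/2}(1+\omega\tau)\,\omega\delta\le C\tau^2\omega\,\delta^{1/2}.
\]
By~(\ref{eq:hardy}) and~(\ref{eq:ell}), $\|v\|_{L^2(\Omega_\tau)}\le C\delta^{1/2}$. Hence
\[
|\langle W(\tau)-\tilde W(\tau),v\rangle|\le C\tau^2\omega\delta\le C\tau^2 .
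\]
Next, $\|J^{1/2}v(\cdot,\rho)-e^{-\omega\rho}m\|_0\le C\rho$ by~(\ref{eq:ell}), and $\int_0^\tau\rho|\zeta|\dd\rho\le C\tau^2$ by~(\ref{eq:zeta}). So
\[
\langle\tilde W(\tau),v\rangle=\left(\int_0^\tau\zeta(\rho,\tau)e^{-\omega\rho}\dd\rho\right)\int_\Gamma fm+O(\tau^2).
\]
We insert these estimates in~(\ref{eq:B}) and obtain
\begin{equation}\label{eq:model}
B_\tau(f,m)=\vartheta_\omega(\tau)\int_\Gamma fm+O(1),
\end{equation}
where
\[
\vartheta_\omega(\tau)=\omega+\frac2{\tau^2}\left(\int_0^\tau\zeta(\rho,\tau)e^{-\omega\rho}\dd\rho-\tau\right)
\]
does not depend on $\alpha$ or $\beta$.

We first use~(\ref{eq:model}) with $\beta=\alpha\ne0$. The left side is $O(\omega)$ by Lemma~\ref{lem:B}, and $\int_\Gamma f^2$ has a positive limit. Thus $\vartheta_\omega(\tau)=O(\omega)$, uniformly in $\tau$. If now $\int_\Gamma\alpha\beta=0$, then $\int_\Gamma fm=O(1/\omega)$ by~(\ref{eq:fm}), and~(\ref{eq:model}) gives $B_\tau(f,m)=O(1)$.\fine

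\paragraph{Smoothness of $h$ for smooth data.}
This fact was used in Theorem~\ref{th:exact}(ii). It follows from the classical progressive wave expansion. Put $a_0=J^{-1/2}f$ and define smooth functions $a_n$ near $\Gamma$ by
\[
2\partial_\rho a_{n+1}+\frac{J_\rho}J\,a_{n+1}=\Delta a_n,\qquad a_{n+1}=0\ \hbox{ on }\Gamma .
\]
For $\tau\le\tau_0$, the difference $W-\sum_{j=0}^na_j(\tau-\rho)_+^j/j!$ solves the wave equation with zero initial and boundary data and with source $(\Delta a_n)(\tau-\rho)_+^n/n!$. This source, extended by zero for $\tau<0$, is of class $C^{n}$ in $\tau$ with values in $L^2(\Omega)$. By Duhamel's formula, so is the difference. Since $v$ is smooth up to the boundary, its inner product with each term of the sum is smooth on $[0,\tau_0]$. As $n$ is arbitrary, $h\in C^\infty([0,\tau_0])$.

\end{document}
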